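# Linear Convergence of Proximal Decomposition for Almost Every Right-Hand Side under Separate Conditions on the Objective Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of $f(x)+g(z)$ subject to $Ax-z=b$, where $f,g$ are closed proper convex functions, $x$ ranges over a real Hilbert space and $z$ over $\mathbb R^m$. Suppose that $\partial f^{-1}$ and $\partial g^{-1}$ are calm on bounded sets. We prove that, for every $A$ and almost every $b$ admitting a saddle point, the primal-dual system has a Lipschitz error bound on bounded sets. Consequently the Chen–Teboulle method, with relative errors and suitable steps, converges strongly and at linear rate from every starting point. Uniqueness, polyhedrality and strict complementarity are not assumed. The error bound extends to maximal monotone operators, and for subdifferentials a Hölder exponent is inherited without loss. The results cover semidefinite programs having a saddle point, either with a fixed cost and almost every right-hand side, or with fixed constraints and almost every cost.

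## 1. INTRODUCTION

Let $H_1,H_2$ be real Hilbert spaces, $f$ and $g$ closed proper convex functions on $H_1$ and $H_2$, $A:H_1\to H_2$ a continuous linear operator, and $b\in H_2$. We are concerned with the problem

$$\min\{f(x)+g(z):\ Ax-z=b\}.\tag{P}$$

Write $w=(x,z)$, $F(w)=f(x)+g(z)$, $T=\partial F$ and $Bw=Ax-z$. The saddle points of the Lagrangian $F(w)+\langle y,Bw-b\rangle$ are the zeros of the maximal monotone operator

$$M_b(w,y)=(Tw+B^*y)\times\{b-Bw\}.\tag{1.1}$$

They form the solution set $S_b$ of the system

$$-A^*y\in\partial f(x),\qquad y\in\partial g(z),\qquad Ax-z=b.\tag{S}$$

Rockafellar [19] obtained the proximal method of multipliers from such a system. Chen and Teboulle [4] added a predictor step that separates $x$ from $z$. In finite dimension they proved a linear rate when $M_b^{-1}$ is Lipschitz continuous at zero. This condition is difficult to check, because it involves $f,g,A,b$ together. The article [23] solves the two subproblems by the hybrid extragradient method of [21], and proposes to require Lipschitz continuity at zero only of $\partial f^{-1}$ and $\partial g^{-1}$. Example 1 below shows that this hypothesis alone does not give a linear rate. Our aim is to determine what conditions of this separate kind do give.

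Let $0<\alpha\le1$. We call a set-valued map $\Phi$ **$\alpha$-calm** at $\bar v\in\operatorname{dom}\Phi$ if for every $R>0$ there is $\kappa$ such that

$$\operatorname{dist}(w,\Phi(\bar v))\le\kappa\|v-\bar v\|^\alpha\qquad\text{whenever }w\in\Phi(v),\ \|w\|\le R.\tag{1.2}$$

We say **calm** when $\alpha=1$. The left side is bounded, so it suffices to check (1.2) for $v$ near $\bar v$. Thus calmness is weaker than Lipschitz continuity at $\bar v$ in the sense of [18], and it allows $\Phi(\bar v)$ to have many points. For maps with closed graph in finite dimension, compactness shows that it is the usual local calmness at every point of $\{\bar v\}\times\Phi(\bar v)$.

In finite dimension, $M_b^{-1}$ is calm when $f,g$ are piecewise linear-quadratic [17]. Mignot's theorem [15] also gives calmness for almost every *simultaneous* perturbation of $b$ and of the linear term of the objective; see [18, 19], and [2, 7] for related generic results. Such perturbations make both the primal and the dual solution unique. They give no information about a prescribed objective, such as the nuclear norm, or about prescribed degenerate constraints.

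Zhou and So [22] and Drusvyatskiy and Lewis [9] derived error bounds for the primal problem from calmness of the components and a relative interior condition. Calmness of $M_b^{-1}$ is a stronger requirement; see [5] and Example 2. For conic programs, recent linear convergence theorems assume strict complementarity or nondegeneracy at the limit of the iterates [6, 11, 13], or a special structure [12].

In this paper we perturb only one side of the problem. Our main result, Theorem 3, gives the following.

> Let $H_2=\mathbb R^m$ and fix $f,g,A$. For almost every $b$, if $(\bar x,\bar z,\bar y)$ solves (S), $\partial f^{-1}$ is calm at $-A^*\bar y$ and $\partial g^{-1}$ is calm at $\bar y$, then $M_b^{-1}$ is calm at zero.

The primal solution set may be large and curved, and the bound holds at all its points, including those where strict complementarity fails. The functions need not be smooth or semialgebraic. The main step is a density argument, in which the solutions of neighbouring problems serve as test points for monotonicity. Theorem 4 deduces the rate of the decomposition method, together with a dual statement for almost every cost.

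## 2. The Main Results

The letter $c$ denotes a positive constant that may change from line to line. It may depend on the data, including $b$, and on the bounded set under consideration.

We use a known reformulation of calmness (compare [9]). Let $\psi$ be closed, proper and convex, with minimum value $0$ attained on a set $K$. Then $(\partial\psi)^{-1}$ is $\alpha$-calm at zero if and only if, on every bounded set,

$$\operatorname{dist}(w,K)^{1+1/\alpha}\le c\,\psi(w).\tag{2.1}$$

Indeed, put $\delta=\operatorname{dist}(w,K)>0$. If $v\in\partial\psi(w)$, then $\psi(w)\le\|v\|\delta$, so (2.1) implies calmness. Conversely, if $\psi(w)<\infty$, the Brøndsted–Rockafellar theorem gives $v'\in\partial\psi(w')$ with $\|w'-w\|\le\delta/2$ and $\|v'\|\le2\psi(w)/\delta$. Calmness then gives $\delta/2\le c(\psi(w)/\delta)^\alpha$, which is (2.1).

For a maximal monotone operator $N$, the enlargement $N^\varepsilon(w)$ of [3] is the set of $v$ such that $\langle v-v',w-w'\rangle\ge-\varepsilon$ whenever $v'\in Nw'$. Fix $\sigma\ge0$, $\tau<1$, $\underline\lambda>0$ and steps satisfying

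$$\lambda_k\ge\underline\lambda,\qquad \sqrt{\sigma^2+\lambda_k^2(1+\|A\|^2)}\le\tau .$$

**Algorithm 1**

Choose any $\xi_0=(x_0,z_0,y_0)$. Given $\xi_k=(x_k,z_k,y_k)$:

*Step 1.* Put $\tilde y_k=y_k+\lambda_k(Ax_k-z_k-b)$.

*Step 2.* Find $\varepsilon_k,\varepsilon_k'\ge0$, $u_k\in(\partial f)^{\varepsilon_k}(\tilde x_k)$ and $v_k\in(\partial g)^{\varepsilon_k'}(\tilde z_k)$ such that

$$\|\lambda_k(u_k+A^*\tilde y_k)+\tilde x_k-x_k\|^2+2\lambda_k\varepsilon_k\le\sigma^2\|\tilde x_k-x_k\|^2,$$

$$\|\lambda_k(v_k-\tilde y_k)+\tilde z_k-z_k\|^2+2\lambda_k\varepsilon_k'\le\sigma^2\|\tilde z_k-z_k\|^2 .$$

*Step 3.* Put

$$x_{k+1}=x_k-\lambda_k(u_k+A^*\tilde y_k),\quad z_{k+1}=z_k-\lambda_k(v_k-\tilde y_k),\quad y_{k+1}=y_k+\lambda_k(A\tilde x_k-\tilde z_k-b).$$

For $\sigma=0$ this is the method of [4]. Write $\tilde\xi_k=(\tilde w_k,\tilde y_k)=(\tilde x_k,\tilde z_k,\tilde y_k)$, $r_k=\|\tilde\xi_k-\xi_k\|$ and $e_k=\varepsilon_k+\varepsilon_k'$. The following properties come from [20, 21].

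1. The vector $m_k=(\xi_k-\xi_{k+1})/\lambda_k$ belongs to $M_b^{e_k}(\tilde\xi_k)$, and $\|\tilde\xi_k-\xi_{k+1}\|^2+2\lambda_ke_k\le\tau^2r_k^2$.
2. For every $\xi\in S_b$, $\ \|\xi_{k+1}-\xi\|^2\le\|\xi_k-\xi\|^2-(1-\tau^2)r_k^2$.
3. The point $\hat\xi_k=(I+\lambda_kM_b)^{-1}\xi_k$ satisfies $\|\hat\xi_k-\xi_k\|\le(1+\tau)r_k$.

For property 1, note that the linear part of $M_b$ is skew, that $\tilde y_k-y_{k+1}=\lambda_kB(w_k-\tilde w_k)$, and that $\|B\|^2\le1+\|A\|^2$. Property 2 follows from the identity

$$\|\xi_k-\xi\|^2-\|\xi_{k+1}-\xi\|^2=r_k^2-\|\tilde\xi_k-\xi_{k+1}\|^2+2\lambda_k\langle m_k,\tilde\xi_k-\xi\rangle .$$

For property 3, the enlargement inequality at $\hat\xi_k$ reads $\langle\hat\xi_k-\xi_{k+1},\hat\xi_k-\tilde\xi_k\rangle\le\lambda_ke_k$. Expanding it and using property 1 gives $\|\hat\xi_k-\tilde\xi_k\|\le\tau r_k$.

**In Theorems 1–3, $T$ is any maximal monotone operator on a real Hilbert space $H$, and $B:H\to\mathbb R^m$ is any continuous linear map.** We define $M_b$ by (1.1) and put $S_b=M_b^{-1}(0)$. We need three facts about Lebesgue measure on $\mathbb R^m$.

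**(I)** A maximal monotone operator $\Theta$ on $\mathbb R^m$ is single-valued and differentiable at almost every point $b$ of its domain. That is, for some matrix $J$, every $\theta'\in\Theta(b')$ satisfies $\theta'=\Theta(b)+J(b'-b)+o(|b'-b|)$. This is Mignot's theorem [15]; see also [1].

**(II)** For a finite convex function $h$ on $\mathbb R^m$, the union of the relative boundaries of the sets $\partial h(y)$, $y\in\mathbb R^m$, is null. This is Larman's theorem [14] in the form given in [8].

**(III)** For any set $E\subset\mathbb R^m$, measurable or not, almost every $b\in E$ satisfies $\operatorname{dist}(b',E)=o(|b'-b|)$ as $b'\to b$. This follows from Rademacher's theorem applied to $\operatorname{dist}(\cdot,E)$. We call such points *density points* of $E$.

If $(w,y)\in S_b$ and $(w',y')\in S_{b'}$, monotonicity of $T$ gives $\langle y-y',b-b'\rangle\le0$. Hence all the pairs $(b,-y)$ lie in the graph of one maximal monotone operator $\Theta$. Let $D$ be the set of $b$ for which $S_b\ne\emptyset$ and the conclusion of (I) holds. It contains almost every $b$ with $S_b\ne\emptyset$. For $b\in D$ the multiplier $y(b)$ is unique. Put

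$$K(b)=T^{-1}(-B^*y(b)),\qquad W(b)=\{w\in K(b):Bw=b\}.$$

These sets are nonempty, closed and convex, and $S_b=W(b)\times\{y(b)\}$.

**Theorem 1**

*For almost every $b\in D$ the following holds. Suppose that $T^{-1}$ is calm at $-B^*y(b)$, or that $T$ is the subdifferential of a closed proper convex function $F$. Then $b\in\operatorname{ri}B(K(b))$, and on every bounded set*

$$\operatorname{dist}(w,W(b))\le c\big(\operatorname{dist}(w,K(b))+|Bw-b|\big).\tag{2.2}$$

**Proof.**

*The calm case.* Call $b\in D$ bad if $T^{-1}$ is calm at $-B^*y(b)$ and $b\notin\operatorname{ri}B(K(b))$. For each bad $b$ choose $\bar w_b\in W(b)$. By proper separation, choose also a unit vector $n_b$ and a point $w_b\in K(b)$ such that

$$\langle n_b,Bw-b\rangle\le0\quad\text{for all }w\in K(b),\qquad\langle n_b,Bw_b-b\rangle<0.\tag{2.3}$$

The bad points are covered by countably many sets $E$, for each of which there are integers $R,j\ge1$ such that, for all $b,b'\in E$:

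- $\|w_b\|,\|\bar w_b\|\le R$ and $\langle n_b,Bw_b-b\rangle\le-1/j$;
- inequality (1.2) holds for $T^{-1}$ at $-B^*y(b)$ with $\alpha=1$, radius $R$ and $\kappa=j$;
- $|n_b-n_{b'}|\le(4jR\|B\|+1)^{-1}$.

By (III), it suffices to show that such a set has no density point. Suppose that $b\in E$ is one, and put $h=Bw_b-b$. Since $|h|\le2R\|B\|$, we have

$$\langle n_{b'},h\rangle\le-\frac1{2j}\qquad(b'\in E).\tag{2.4}$$

For $0\le t\le1$, the point $((1-t)\bar w_b+tw_b,\ y(b))$ belongs to $S_{b+th}$. Hence the derivative $J$ of $\Theta$ at $b$ satisfies $Jh=0$. Choose $b_t\in E$ with $b_t=b+th+o(t)$ as $t\downarrow0$. Then

$$y(b_t)=y(b)+o(t).$$

Apply calmness at $-B^*y(b_t)$ to the point $\bar w_b\in T^{-1}(-B^*y(b))$. It gives $w^t\in K(b_t)$ with $\|w^t-\bar w_b\|=o(t)$. By (2.3) at $b_t$ and (2.4),

$$0\ge\langle n_{b_t},Bw^t-b_t\rangle=-t\langle n_{b_t},h\rangle+o(t)\ge\frac t{2j}+o(t),$$

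which is a contradiction.

*The subdifferential case.* For each integer $R$ such that $\operatorname{dom}F$ meets the closed ball $\mathbb B_R$ of radius $R$, put

$$\varphi_R(\beta)=\inf\{F(w):w\in\mathbb B_R,\ Bw=\beta\}.$$

By weak compactness, $\varphi_R$ is closed, proper and convex, and the infimum is attained when finite. Its domain is bounded, so $\varphi_R^*$ is finite.

If $W(b)$ meets $\mathbb B_R$, the minimizers of $F+\langle y(b),B\,\cdot\rangle$ on this ball form the set $K(b)\cap\mathbb B_R$. Therefore

$$b\in B(K(b)\cap\mathbb B_R)=\partial\varphi_R^*(-y(b)).$$

By (II), outside one null set, $b$ lies in the relative interior of this set for all such $R$. For large $R$ this set has the same affine hull as $B(K(b))$. Hence $b\in\operatorname{ri}B(K(b))$.

*The estimate.* We follow the argument of Robinson [16]. Choose a polytope $Q\subset K(b)$ and $\delta>0$ such that $B(Q)$ contains every point of $\operatorname{aff}B(K(b))$ within distance $\delta$ of $b$. Let $w\in K(b)$ and $s=|Bw-b|>0$. Take $w'\in Q$ with $Bw'=b-\delta(Bw-b)/s$. Then

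$$\frac{\delta w+sw'}{\delta+s}\in W(b),$$

and this point is within $s\|w-w'\|/\delta$ of $w$. This proves (2.2) on $K(b)$. For a general $w$, apply the result to its projection onto $K(b)$. ∎

We next consider an error bound in which the multiplier is held at its exact value. Say that $b\in D$ has **property $(F_\alpha)$** if for every $R$ there is $\kappa$ such that

$$\operatorname{dist}(w,W(b))\le\kappa\big(\|v+B^*y(b)\|^\alpha+|Bw-b|\big)\qquad\text{whenever }v\in Tw,\ \|w\|\le R.\tag{2.5}$$

The next theorem shows that, for almost every $b$, such a bound also controls the error in the multiplier.

**Theorem 2**

*Fix $0<\alpha\le1$. For almost every $b\in D$ having property $(F_\alpha)$, and for every $R_0$, there is $c$ such that*

$$|y-y(b)|\le c\|q\|^{1/(2-\alpha)}\qquad\text{whenever }q\in M_b(w,y),\ \|q\|\le1,\ \|(w,y)\|\le R_0.\tag{2.6}$$

*Moreover, for almost every $b\in D$, the map $M_b^{-1}$ is calm at zero if and only if $b$ has property $(F_1)$.*

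**Proof.**

For integers $R,j\ge1$, let $E_{R,j}$ be the set of $b\in D$ for which (2.5) holds with radius $R$ and $\kappa=j$. By (III), after discarding a null set, we may assume that $b$ is a density point of every $E_{R,j}$ containing it.

Fix such a $b$ having property $(F_\alpha)$, and fix $R_0$. Choose an integer $R\ge R_0$ such that the projection onto $W(b)$ maps $\mathbb B_{R_0}$ into $\mathbb B_R$. Then choose $j$ with $b\in E:=E_{R,j}$.

Let $q=(q_1,q_2)$ and $(w,y)$ be as in (2.6). Thus

$$q_1-B^*y\in Tw,\qquad Bw=b-q_2.$$

Let $\bar w$ be the projection of $w$ onto $W(b)$, and put

$$\bar y=y(b),\qquad \rho=\|q\|,\qquad d=\|w-\bar w\|,\qquad\eta=|y-\bar y|.$$

Inequality (2.5) at $b$ gives

$$d\le c(\rho+\eta)^\alpha.\tag{2.7}$$

We may assume $\eta>0$. We now choose a neighbouring problem. There are $\delta>0$ and $L\ge1$ such that

$$\operatorname{dist}(b+h,E)\le|h|/5\quad(|h|\le\delta),\qquad|y(b')-\bar y|\le L|b'-b|\quad(b'\in D,\ |b'-b|\le2\delta).$$

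Put $\epsilon=\min\{\delta/(R_0+|\bar y|),\ 1/(5L)\}$, which does not depend on $(w,y)$. Taking $h=-\epsilon(y-\bar y)$, we find $b'\in E$ such that, with $y'=y(b')$,

$$|b-b'-\epsilon(y-\bar y)|\le\frac{\epsilon\eta}4,\qquad|y'-\bar y|\le\frac\eta4 .$$

Consequently

$$\langle y-y',b-b'\rangle\ge\epsilon\eta^2\Big(1-\frac14-\frac14-\frac1{16}\Big)=\frac7{16}\epsilon\eta^2.\tag{2.8}$$

Since $b'$ belongs to the same set $E$, inequality (2.5) holds at $b'$ with the same constants. Apply it to the pair $-B^*\bar y\in T\bar w$. As $\eta$ is bounded, we obtain $w'\in W(b')$ with

$$\|\bar w-w'\|\le j\big(\|B^*(y'-\bar y)\|^\alpha+|b-b'|\big)\le c\eta^\alpha.\tag{2.9}$$

Monotonicity of $T$ at $w$ and $w'$ gives $\langle q_1-B^*(y-y'),w-w'\rangle\ge0$, that is,

$$\langle y-y',b-b'\rangle\le\langle q_1,w-w'\rangle+\langle y-y',q_2\rangle .$$

Using (2.8), (2.9) and then (2.7), we conclude that

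$$\eta^2\le c\rho(d+\eta^\alpha)\le c\rho(\rho+\eta)^\alpha.$$

If $\eta>\rho$, this gives $\eta^{2-\alpha}\le c\rho$. If $\eta\le\rho$, then $\eta\le\rho^{1/(2-\alpha)}$ because $\rho\le1$. This proves (2.6).

For $\alpha=1$, (2.6) and (2.7) give $d+\eta\le c\rho$, so $M_b^{-1}$ is calm at zero. Conversely, calmness of $M_b^{-1}$ applied at the points $(w,y(b))$ gives $(F_1)$. ∎

**Theorem 3**

*Let $T$ be maximal monotone on a real Hilbert space $H$, and let $B:H\to\mathbb R^m$ be continuous and linear.*

*(a) For almost every $b\in\mathbb R^m$ the following holds: if $(\bar w,\bar y)\in S_b$ and $T^{-1}$ is calm at $-B^*\bar y$, then $M_b^{-1}$ is calm at zero.*

*(b) If $T=\partial F$ for a closed proper convex function $F$, then for each fixed $\alpha\in(0,1]$ the same statement holds with "$\alpha$-calm" in both the hypothesis and the conclusion.*

**Proof.**

We may assume that $b\in D$ and that $b$ avoids the null sets of Theorems 1 and 2. In both cases, the hypothesis and (2.2) give property $(F_\alpha)$. Part (a) therefore follows from Theorem 2.

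For part (b), keep the notation of the previous proof, with $\rho\le1$. Since $\alpha(2-\alpha)\le1$, inequality (2.6) gives

$$\eta\le c\rho^\alpha .$$

Let $\psi$ be the function $F+\langle\bar y,B\,\cdot\rangle$ minus its minimum value. Its set of minimizers is $K(b)$, and $q_1-B^*(y-\bar y)\in\partial\psi(w)$. By (2.1) and the subgradient inequality,

$$\operatorname{dist}(w,K(b))^{1+1/\alpha}\le c\psi(w)\le c\big(\langle q_1,w-\bar w\rangle+\langle y-\bar y,q_2\rangle\big)\le c\rho(d+\rho^\alpha).$$

Together with (2.2), this yields

$$d^{1+1/\alpha}\le c\rho\,(d+\rho^\alpha+\rho^{1/\alpha}).$$

If $d>\rho^\alpha$, the right side is at most $c\rho d$, and so $d\le c\rho^\alpha$. In every case $d+\eta\le c\rho^\alpha$. ∎

We return to problem (P). In part (b) below, $M_b$ and Algorithm 1 refer to the modified objective.

**Theorem 4**

*Fix $0<\alpha\le1$, and consider either of the following settings.*

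*(a) $H_2=\mathbb R^m$. The data $f,g,A$ are fixed, and $b$ is the parameter. The hypothesis is that (S) has a solution $(\bar x,\bar z,\bar y)$ with $\partial f^{-1}$ $\alpha$-calm at $-A^*\bar y$ and $\partial g^{-1}$ $\alpha$-calm at $\bar y$.*

*(b) $H_1=\mathbb R^n$. The data $f,g,A,b$ are fixed, the term $-\langle a,x\rangle$ is added to the objective, and $a$ is the parameter. The hypothesis is that the resulting system has a solution $(\bar x,\bar z,\bar y)$ with $\partial f$ $\alpha$-calm at $\bar x$ and $\partial g$ $\alpha$-calm at $\bar z$.*

*For almost every value of the parameter at which the hypothesis holds, $M_b^{-1}$ is $\alpha$-calm at zero. For these values, every sequence generated by Algorithm 1 converges strongly to a saddle point $\xi_\infty$. With $d_k=\operatorname{dist}(\xi_k,S_b)$, we have $\|\xi_k-\xi_\infty\|\le2d_k$ and*

$$d_{k+1}\le\theta d_k\ \ \text{for all }k\ge0\quad(\alpha=1),\qquad\qquad d_k=O\big(k^{-\alpha/(2-2\alpha)}\big)\quad(\alpha<1).$$

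*Here $\theta<1$ depends only on the problem, on $\underline\lambda$ and $\tau$, and on a bound for $\|\xi_0\|$.*

**Proof.**

In setting (a), $T^{-1}=\partial f^{-1}\times\partial g^{-1}$ is $\alpha$-calm at $-B^*\bar y=(-A^*\bar y,\bar y)$. Theorem 3 applies directly.

In setting (b), apply Theorem 3 to the dual data

$$F'(s,y)=f^*(s)+g^*(y)+\langle b,y\rangle,\qquad B'(s,y)=s+A^*y,$$

with right-hand side $a$, and denote the multiplier by $-x$. The associated operator is

$$M'_a(s,y,-x)=\big(\partial f^*(s)-x\big)\times\big(\partial g^*(y)+b-Ax\big)\times\{a-s-A^*y\}.$$

Its zeros correspond to the saddle points, through $s=a-A^*y$ and $z=Ax-b$. The hypothesis says that $(\partial F')^{-1}$ is $\alpha$-calm at $(\bar x,A\bar x)$. Hence $(M_a')^{-1}$ is $\alpha$-calm at zero for almost every such $a$.

Now let $q=(q_1,q_2,q_3)\in M_b(x,z,y)$, with $(x,z,y)$ bounded and $\|q\|\le1$. Put $s=q_1+a-A^*y$ and $y'=y+q_2$. Then

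$$(0,\ q_3,\ -q_1-A^*q_2)\in M'_a(s,y',-x).$$

So $(s,y',-x)$ is within $c\|q\|^\alpha$ of a zero of $M'_a$. Since $z=Ax-b+q_3$, the point $(x,z,y)$ is within $c\|q\|^\alpha$ of a saddle point.

It remains to prove the rates. By property 2, the sequences $\xi_k$ and $r_k$ are bounded, and so is $\hat\xi_k$. We have $(\xi_k-\hat\xi_k)/\lambda_k\in M_b\hat\xi_k$. Calmness and property 3 therefore give

$$d_k\le\|\xi_k-\hat\xi_k\|+c\|\xi_k-\hat\xi_k\|^\alpha\le cr_k^\alpha .$$

Applying property 2 at the projection of $\xi_k$ onto $S_b$, we get

$$d_{k+1}^2\le d_k^2-c^{-1}d_k^{2/\alpha}.$$

For $\alpha=1$ this is the linear estimate. For $\alpha<1$, convexity of $s\mapsto s^{1-1/\alpha}$ shows that $d_k^{2-2/\alpha}$ increases by at least a fixed positive amount at each step, as long as $d_{k+1}>0$. This gives the stated order.

Finally, property 2 gives $\|\xi_l-\xi_k\|\le2d_k$ for $l\ge k$. Hence the sequence is Cauchy, and its limit belongs to $S_b$. ∎

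The exceptional null set does not depend on the starting point, the steps or the tolerance. Theorem 3 concerns only the operator, so it can also be used with other methods whose analysis assumes calmness of the primal-dual system, such as the alternating direction method of multipliers in [10].

If $H_2=\mathbb R^m$ and $F$ is coercive, then (S) is solvable for almost every feasible $b$. Indeed, the optimal value is attained, and it is a convex function of $b$, hence subdifferentiable in the interior of its domain.

**Corollary 1**

*In each of the following finite-dimensional cases, $M_b^{-1}$ is calm at zero, and Algorithm 1 converges at linear rate from every starting point.*

*(a) The semidefinite program $\min\{\langle C,X\rangle:\mathcal AX=b,\ X\succeq0\}$, for every $\mathcal A,C$ and almost every $b$ admitting a saddle point.*

*(b) The same program, for every $\mathcal A,b$ and almost every $C$ admitting a saddle point.*

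*(c) Problem (P) with $f$ the nuclear norm, for every $A$ and almost every feasible $b$. Here $g$ may be $\frac12|z|^2$, $\|z\|_1$, or the indicator of $\{0\}$ or of a Euclidean ball centred at $0$.*

**Proof.**

In (a) and (b), take for $g$ the indicator of $\{0\}$. Both $\partial g$ and $\partial g^{-1}$ are calm on their domains.

Let $Z\succeq0$, and write $X\succeq0$ in blocks according to $\ker Z$ and its orthogonal complement. The squared distance from $X$ to the face $\{X'\succeq0:\langle Z,X'\rangle=0\}$ is at most

$$2\|X_{12}\|^2+\|X_{22}\|^2\le2\operatorname{tr}X\,\operatorname{tr}X_{22}.$$

On bounded sets this is at most $c\langle Z,X\rangle$. By (2.1), the inverse of the normal cone map of the semidefinite cone is calm at every point of its domain. By self-duality, so is the normal cone map itself. Parts (a) and (b) follow from the corresponding parts of Theorem 4.

In (c), calmness of $\partial f^{-1}$ is proved in [22]. For the ball, $\partial g^{-1}$ is a multiple of the subdifferential of the Euclidean norm. It is smooth away from zero, and all its values are contained in its value at zero. The other choices of $g$ are covered by [17]. Since $F$ is coercive, Theorem 4(a) applies. ∎

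These problems can have degenerate solutions for an open set of right-hand sides. For instance, minimize $X_{33}$ over positive semidefinite $3\times3$ matrices of trace $b>0$. The solutions form a disc, and no point of its boundary circle is strictly complementary.

Nonlinear constraints can be treated as well. Let $f_0$ be closed, proper and convex on $\mathbb R^n$, and let $G=(G_1,\dots,G_m)$ have finite convex components. For the program $\min\{f_0(x):G(x)\le b\}$, put $\ell(x,y)=f_0(x)+\langle y,G(x)\rangle$. The proximal method of multipliers [19] is the proximal point algorithm for

$$\mathcal M_b(x,y)=\partial_x\ell(x,y)\times\big(b-G(x)+N_{\mathbb R^m_+}(y)\big),\qquad y\ge0.$$

**Corollary 2**

*For almost every $b$ the following holds: if $(\bar x,\bar y)$ is a zero of $\mathcal M_b$ and $(\partial_x\ell(\cdot,\bar y))^{-1}$ is calm at zero, then $\mathcal M_b^{-1}$ is calm at zero. In particular, when $f_0$ and all $G_i$ are convex quadratic, $\mathcal M_b^{-1}$ is calm at zero for almost every $b$ admitting a saddle point.*

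**Proof.**

Let $F(x,t)=f_0(x)$ if $G(x)\le t$, and $F(x,t)=+\infty$ otherwise. Let $B(x,t)=t$. Then $(u,-y)\in\partial F(x,t)$ exactly when

$$y\ge0,\qquad G(x)\le t,\qquad\langle y,t-G(x)\rangle=0,\qquad u\in\partial_x\ell(x,y).$$

Thus $(u,q)\in\mathcal M_b(x,y)$ if and only if $((u,0),q)\in M_b((x,b-q),y)$. By Theorem 3, it suffices to verify (2.1) with $\alpha=1$ for the function given on $\operatorname{dom}F$ by

$$\psi(x,t)=\ell(x,\bar y)-\min\ell(\cdot,\bar y)+\langle\bar y,t-G(x)\rangle .$$

Let $x'$ be the minimizer of $\ell(\cdot,\bar y)$ nearest to $x$. Put $t_i'=G_i(x')$ if $\bar y_i>0$, and $t_i'=G_i(x')+t_i-G_i(x)$ otherwise. Then $(x',t')$ minimizes $\psi$.

On bounded sets, the hypothesis and (2.1) give $|x-x'|^2\le c\psi(x,t)$. Since $G$ is locally Lipschitz, we also have $|t-t'|\le c|x-x'|+c\psi(x,t)$. These estimates give (2.1) when $\psi\le1$. When $\psi>1$, (2.1) follows from boundedness.

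For quadratic data, $\partial_x\ell(\cdot,\bar y)$ is affine, so its inverse is calm. ∎

We finish with examples showing why the restrictions in these theorems are needed.

**Example 1** *(the exceptional set cannot be removed).*

Take $H_1=H_2=\mathbb R$, $A=1$, $b=0$ and $f=g=\frac23|\cdot|^{3/2}$. Both inverse subdifferentials are the locally Lipschitz map $v\mapsto v|v|$, and the origin is the only saddle point.

Run Algorithm 1 with $\sigma=0$ and a constant step $\lambda\le1/2$, starting from $(0,0,y_0)$ with $0<y_0\le\lambda/8$. Then $x_k=-z_k$, and as long as $z_k,y_k\ge0$,

$$z_{k+1}+\lambda\sqrt{z_{k+1}}=(1-2\lambda^2)z_k+\lambda y_k,\qquad y_{k+1}=y_k-2\lambda z_{k+1}.$$

Suppose that $0<y_k\le\lambda/8$ and $0\le z_k\le4y_k^2$. Then $\sqrt{z_{k+1}}\le y_k+z_k/\lambda\le\frac32y_k$, and hence

$$y_k\ge y_{k+1}\ge y_k-\tfrac92\lambda y_k^2\ge\tfrac34y_k .$$

It follows that $z_{k+1}\le4y_{k+1}^2$, so the assumptions persist. Moreover $1/y_{k+1}-1/y_k\le6\lambda$, which gives

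$$y_k\ge(y_0^{-1}+6\lambda k)^{-1}.$$

The convergence is not linear.

**Example 2** *(the density argument is needed).*

Let $F(t,z)=z^2/(2t)$ for $0<t\le1$, let $F(0,0)=0$, and let $F=+\infty$ elsewhere. Put $B(t,z)=z$.

The multiplier $y(b)=-b$ is unique and smooth. At $b=0$ we have $K(0)=W(0)=[0,1]\times\{0\}$, so $0\in\operatorname{ri}B(K(0))$. Since $F\ge z^2/2$, the map $\partial F^{-1}$ is calm at zero. Thus property $(F_1)$ holds.

However, $(-y^2/2,-y)\in\partial F(0,0)$ for every $y$. The point $((0,0),y)$ therefore has a residual of norm $y^2/2$, while its distance to $S_0$ is $|y|$. Hence $M_0^{-1}$ is not calm at zero.

**Example 3** *(the calmness hypotheses cannot be dropped).*

Let $f$ have a minimizer, and take $A=0$ and $g=\frac12|z|^2$. Testing at the points $(x,-b,-b)$ shows that, for every $b$, the map $M_b^{-1}$ can be $\alpha$-calm at zero only if $\partial f^{-1}$ is.

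Similarly, let $g$ have a minimizer, and take $f=0$ and $A=I$. Testing at the points $(z+b,z,0)$ gives the same conclusion for $\partial g^{-1}$. In particular, the exponent in Theorem 3(b) is the best possible.

**Example 4** *(the space of multipliers must be restricted).*

Take $H_1=H_2=\ell^2$, $f=\frac12\|x\|^2$, $g$ the indicator of $\{0\}$, and $Ae_i=e_i/i$ on the standard basis. Both inverse subdifferentials are globally Lipschitz.

Whenever a saddle point $(\bar x,0,\bar y)$ exists, it is unique. The point $(\bar x,0,\bar y+e_i)$ is at distance $1$ from it and has a residual of norm $1/i$. Thus $M_b^{-1}$ fails to be calm at zero for every $b$ admitting a saddle point, and Theorem 4(a) does not extend to arbitrary infinite-dimensional $H_2$.
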